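\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sph}{\mathbb S}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{Sharp asymptotic bounds for $(a,b)$-avoiding spherical codes of small angle}
\author{Claude}
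\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study spherical $s$-codes in $\R^n$ whose inner products avoid an interval $(a,b)$, when $n\to\infty$, $s\to1$ with $\log(1-s)=o(n)$, and $b\to b_0\in(-1,1)$. Suppose that $b-a\ge4\pi e(1-s)/n$. For $b_0\le1/3$ we prove that, up to a factor $e^{o(n)}$, the maximal cardinality is attained by one of two constructions: the part of an optimal unrestricted code that lies in a cap, or a shell of a unimodular lattice. For $b_0\ge-1/7$ and an explicit range of lengths $b-a$, the lattice shell is optimal and the maximal cardinality is $\bigl(2\pi e/(n(b-a))\bigr)^{n/2}e^{o(n)}$. As an application, we find the exact exponent of the sphere packing problem with one forbidden interval of large squared distances, for an explicit range of its lengths. The upper bound combines entropy maximization, a local limit theorem for inner products, and a large sieve inequality with the sharp exponential constant.
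\end{abstract}

\maketitle

\section{Introduction}

A spherical $s$-code is a finite set $C\subset\Sph^{n-1}$ whose distinct points have inner products at most $s$. The maximal cardinality $\A(n,s)$ of such a code is known in high dimensions only up to an exponential factor. The linear programming method of Delsarte, Goethals, and Seidel~\cite{DGS} led to the asymptotic bound of Kabatiansky and Levenshtein~\cite{KL}. That bound was recently improved in~\cite{OAI}, Salmon~\cite{Sal} found the exponent of the linear program itself, and Zubrilina~\cite{Zub} went below the linear programming exponent for sphere packings. All these bounds remain exponentially larger than the known constructions.

Exact answers become more frequent when some inner products are forbidden. A code is \emph{$(a,b)$-avoiding} if no inner product of its points lies in $(a,b)$. Boyvalenkov, Cherkashin, and Dragnev~\cite{BCD} proved that several codes derived from the Leech lattice are maximal under restrictions of this kind; see~\cite{BCDYY} for dimension $32$. Gon\c calves and Vedana~\cite{GV} showed that the extremal even unimodular lattices in $\R^{48}$ are the densest packings that avoid a certain interval of distances. Boyvalenkov, Cherkashin, Dragnev, and Grabner~\cite{BCDG} developed Levenshtein-type bounds for
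\[
 \A(n,s;a,b):=\max\{|C|:C\subset\Sph^{n-1}\text{ is an $(a,b)$-avoiding $s$-code}\}.
\]
Their bounds are conditional on positivity hypotheses, and their three sharp examples come from the Leech lattice.

A unimodular lattice produces avoiding codes for a simple reason: its inner products are integers. It therefore avoids a whole sequence of intervals, while only one is required. In this paper we ask whether a single gap already makes unimodular lattices optimal in high dimensions. We show that, on the exponential scale and for small angles, it does so for an explicit range of gaps.

Let
\[
 n\to\infty,\qquad s\to1,\qquad \log(1-s)=o(n),\qquad b\to b_0\in(-1,1),
\]
and measure the length of the gap by
\[
 \lambda:=\frac{n(b-a)}{4\pi e(1-s)}.
\]
If $\lambda\to0$, the gap costs only a factor $e^{o(n)}$ (Proposition~\ref{prop:lower}). If $\lambda\ge1$ and $b_0\le1/3$, we prove that
\begin{equation}\label{eq:main}
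 \A(n,s;a,b)=e^{o(n)}\max\left\{\left(\frac{2\pi e}{n(b-a)}\right)^{n/2},\ \left(\frac{1-b_0}{2}\right)^{n/2}\A(n,s)\right\}
\end{equation}
(Corollary~\ref{cor:sharp}). The first term counts a shell of a unimodular lattice, and the second counts the points of an optimal code in a cap of angular diameter $\arccos b$. The upper bound holds for every $\lambda$, and it holds for $b_0>1/3$ with $1/3$ in place of $(1-b_0)/2$ (Theorem~\ref{thm:main}).

The Kabatiansky--Levenshtein bound is strong enough to show that the first term can dominate. The unknown quantity $\A(n,s)$ then disappears. For instance,
\begin{equation}\label{eq:explicit}
 \A(n,s;a,b)=\left(\frac{2\pi e}{n(b-a)}\right)^{n/2}e^{o(n)}
\end{equation}
when $b_0\ge1/3$ and $1\le\lambda\le12/7$, and also when $b_0=0$ and $1\le\lambda\le8/7$. There is a Euclidean counterpart (Corollary~\ref{cor:packing}). Consider packings of balls of diameter $1$ in which no squared distance between centers lies in $(D,D+4\pi e/n)$, where $D\to\infty$ and $\log D=o(n)$. Their maximal density is $2^{-n+o(n)}$. Thus, after one interval is forbidden, Minkowski's lower bound has the correct exponent.

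The classical results on a forbidden inner product are those of Frankl and Wilson~\cite{FW} and Frankl and R\"odl~\cite{FR}; see also~\cite{Rai,KR}. They concern dense subsets of the cube or the sphere. For $b_0=0$, the factor $2^{-n/2}$ in~\eqref{eq:main} is the one predicted for measurable sets by Kalai's double cap conjecture~\cite{Kal}. Bounds for measurable sets apply to codes after the points are replaced by caps, but this is effective only if the gap is at least of the order of the minimal distance $\sqrt{2-2s}$. The gaps in~\eqref{eq:explicit} are of the much smaller order $(1-s)/n$. We know of no earlier asymptotic bound that gains an exponential factor from such a gap.

The proof of the upper bound works on two scales. On the coarse scale, we find two small, evenly filled pieces of the code whose centers have inner product close to $b$. This is possible once the code exceeds the second term in~\eqref{eq:main}. On the fine scale, we prove a local limit theorem for the inner product of random points of the two pieces. It reaches intervals of length $b-a$ once the code exceeds the first term.

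Several ingredients have earlier sources. Deducing regularity of distances from Fourier decay goes back to Mattila and Sj\"olin~\cite{MS}; for separated sets in fixed dimension see also~\cite{GM}. Lemma~\ref{lem:sieve} is a Gaussian form of the double large sieve of Bombieri and Iwaniec~\cite{BI}. A closely related inequality, together with the passage to sums of several points, is used by Zubrilina~\cite[Section~2.4]{Zub}. Lemma~\ref{lem:gibbs} rests on the duality of Bobkov and G\"otze~\cite{BG}, and giving up entropy to reduce covariance is a familiar device (cf.~\cite{Eld}). The last step uses a minorant of Beurling--Selberg type~\cite{Vaa}.

Section~2 fixes the notation and states the results that we quote. The constructions are given in Section~3. Section~4 introduces the extremal distributions that are used on both scales. The coarse scale is treated in Section~5, and the fine scale in Sections~6 and~7. The main theorem is proved in Section~8, and Section~9 contains two examples.

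\section{Asymptotic setting}

Throughout, $n\to\infty$ along an infinite set of integers. All objects may depend on $n$ unless they are called fixed or constant. The symbol $e^{o(n)}$ denotes a positive quantity whose logarithm is $o(n)$, of either sign. We write $B(z,r)$ for a closed ball in $\R^n$, $\B:=B(0,1)$, and $v_n:=\vol\B=(2\pi e/n)^{n/2}e^{o(n)}$. The letter $G$ denotes a standard Gaussian vector in $\R^n$.

\begin{definition}
The parameters $s,a,b$ are in the \emph{small-angle regime} if
\begin{enumerate}[label=\textup{(R\arabic*)},leftmargin=3em]
\item $s\to1$ and $\log(1-s)=o(n)$;
\item $-1\le a<b$ and $b\to b_0\in(-1,1)$.
\end{enumerate}
\end{definition}

We put
\[
 d:=\sqrt{2-2s},\qquad \Lambda:=\frac{2\pi e}{n(b-a)}=\frac1{\lambda d^2},\qquad
 \vartheta(t):=\max\left\{\frac{1-t}2,\frac13\right\}.
\]
A set is \emph{$d$-separated} if its distinct points are at distance at least $d$, so the $s$-codes are the $d$-separated subsets of $\Sph^{n-1}$. By comparison of volumes, a $d$-separated set has at most $(1+2r/d)^n$ points in a ball of radius $r$. A cap of angular radius $\psi\le\pi/2$ has normalized measure at most $\sin^{n-1}\psi$, and its measure is $e^{o(n)}\sin^n\psi_0$ if $\psi\to\psi_0>0$. The caps of radius $\arccos s$ around a maximal code cover the sphere. Hence, under (R1),
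\begin{equation}\label{eq:trivial}
 1-o(1)\le d\,\A(n,s)^{1/n}\le3 .
\end{equation}

We use the following four results.
\begin{enumerate}[label=\textup{(Q\arabic*)},leftmargin=3em]
\item (Conway and Thompson, see~\cite[Chapter~II, Theorem~9.5]{MH}.) For every $k$ there is a unimodular integral lattice in $\R^k$ whose nonzero vectors have squared length at least the integer nearest to $(5/(3v_k))^{2/k}$. Stirling's formula gives $v_k^{-2/k}\ge(k+\log\pi k)/(2\pi e)$, so this integer exceeds $(k+1)/(2\pi e)$ for large $k$.
\item (Banaszczyk~\cite{Ban}.) For a lattice in $\R^k$, the product of its covering radius and the minimal distance of its dual is at most $k/2$.
\item (Talagrand~\cite{Tal}.) Let $\mathcal W(X)$ be the minimum of $(\E|X-G/\sqrt n|^2)^{1/2}$ over all couplings of a random vector $X$ with $G$. Then $\mathcal W(X)^2\le\frac2n\mathrm D(X\,\|\,G/\sqrt n)$, where $\mathrm D$ is the relative entropy.
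\item (Bobkov and Chistyakov~\cite{BC}.) If $Y_1,\dots,Y_k$ are independent random vectors in $\R^n$ with densities at most $M$, then $(Y_1+\dots+Y_k)/\sqrt k$ has density at most $e^{n/2}M$.
\end{enumerate}

We also need to know that no code is locally much denser than an optimal one.

\begin{lemma}\label{lem:local}
Assume \textup{(R1)} and fix $\sigma\in(0,1)$. Then an $s$-code has at most $e^{o(n)}\sigma^n\A(n,s)$ points in any ball of radius $\sigma$.
\end{lemma}

\begin{proof}
The set $P$ of these points lies in a cap of angular radius $\arcsin\sigma$. The concentric cap $K$ of radius $\arcsin\sigma+\arccos s$ has measure $\mu=e^{o(n)}\sigma^n$. Take $k=\lceil1/(2\mu)\rceil$ independent random rotations $g_i$. For $x\in P$, keep $g_ix$ if it lies in no $g_jK$ with $j\ne i$. The points kept form an $s$-code, and each is kept with probability at least $1-(k-1)\mu\ge1/2$. Therefore $\A(n,s)\ge|P|/(4\mu)$.
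\end{proof}

\section{Lower bounds from caps and integral lattices}

When $b-a\to0$, we put
\[
 \ell:=\frac{1-b}{\lfloor(1-b)/(b-a)\rfloor}.
\]
Then $b-a\le\ell=(1+o(1))(b-a)$ and $1-b\in\ell\Z$. In particular, $\ell\Z$ does not meet $(1-b,1-a)$.

\begin{lemma}\label{lem:lift}
In the small-angle regime, let $b-a\to0$ and $b-a=e^{o(n)}$. Let $L\subset\R^{n-1}$ be an integral lattice, and let $P$ be a $d$-separated subset of $\sqrt\ell L$ contained in the unit ball. Then $\A(n,s;a,b)\ge e^{o(n)}|P|$.
\end{lemma}

\begin{proof}
The squared lengths in $P$ take at most $1+1/\ell=e^{o(n)}$ values. Keep the points with the most frequent value $j\ell$, and append the coordinate $\sqrt{1-j\ell}$ to each of them. The result is an $s$-code in which $1-\ip xy\in\ell\Z$ for all $x,y$.
\end{proof}

\begin{proposition}\label{prop:lower}
In the small-angle regime the following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
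\item $\A(n,s;a,b)\ge e^{o(n)}\bigl((1-b_0)/2\bigr)^{n/2}\A(n,s)$.
\item If $\lambda\ge1$ and $\Lambda\to\infty$, then $\A(n,s;a,b)\ge e^{o(n)}\Lambda^{n/2}$.
\item If $\lambda\to0$, then $\A(n,s;a,b)=e^{o(n)}\A(n,s)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Intersect an optimal $s$-code with a random cap of angular radius $\frac12\arccos b$.

(ii) Let $L\subset\R^{n-1}$ be the lattice from (Q1). The squared minimal distance of $\sqrt\ell L$ is at least $\ell n/(2\pi e)\ge\lambda d^2\ge d^2$. Since $L$ is self-dual, (Q2) shows that $\sqrt\ell L$ has covering radius $O(\sqrt{n\ell})=o(1)$. The Voronoi cells of its points in the unit ball therefore cover a ball of radius $1-o(1)$. The number of these points is at least
\[
 v_{n-1}(1-o(1))^{n-1}\ell^{-(n-1)/2}=e^{o(n)}\Lambda^{n/2}.
\]
Here $\ell=e^{o(n)}$ by (R1) and $\lambda\ge1$. Now apply Lemma~\ref{lem:lift}.

(iii) Enlarging the gap, we may assume that $b-a\ge d^2/n^2$. We have $n\ell=o(d^2)$, so there is $\delta\to0$ with $\delta\ge1/n$ and $\sqrt{n\ell}=o(\delta^2d)$. The zone $\delta\le x_n\le\delta+\delta^2d$ has measure $e^{o(n)}$, so it contains $e^{o(n)}\A(n,s)$ points of a suitably rotated optimal code. Delete their last coordinate and dilate by $1+\delta^2/4$. The new points have length at most $1-\delta^2/4$ and are $(1+\delta^2/5)d$-separated. Rounding to $\sqrt\ell\,\Z^{n-1}$ moves each of them by $o(\delta^2d)$, and Lemma~\ref{lem:lift} applies.
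\end{proof}

\section{The extremal distributions}

Let $P\subset\B$ be a finite set with positive weights $p(x)$. For a random point $X$ of $P$ with law $\nu$, put
\[
 H(X):=-\sum_{x\in P}\nu(x)\log\frac{\nu(x)}{p(x)} .
\]
The maximum of $H$ is $\log p(P)$, where $p(P)$ is the total weight.

\begin{definition}
A random vector $X$ is \emph{$K$-subgaussian} if $\E e^{\ip u{X-\E X}}\le e^{K|u|^2/(2n)}$ for all $u\in\R^n$.
\end{definition}

In this case $\ip uX$ has variance at most $K|u|^2/n$. Let $X,Y\in\B$ be independent and $K$-subgaussian, with means $m,m'$. The difference $\ip XY-\ip m{m'}=\ip{X-m}Y+\ip m{Y-m'}$ has moment generating function at most $e^{Ku^2/n}$ at $u\in\R$, as one sees by conditioning on $Y$. Hence
\begin{equation}\label{eq:conc}
 \Pr\bigl(|\ip XY-\ip m{m'}|\ge\eta\bigr)\le2e^{-n\eta^2/(4K)},\qquad\eta>0.
\end{equation}

\begin{lemma}\label{lem:gibbs}
Let $\alpha,\beta>0$ and $g:P\to\R$. Suppose that $X$ maximizes $\frac\beta nH(X)+\alpha|\E X|^2-\E g(X)$, and let $m=\E X$. Then $\nu(x)$ is proportional to
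\begin{equation}\label{eq:gibbs}
 p(x)\exp\left(\frac n\beta\bigl(2\alpha\ip mx-g(x)\bigr)\right),
\end{equation}
and $X$ is $\beta/(2\alpha)$-subgaussian.
\end{lemma}

\begin{proof}
We have $|\E X|^2=\max_z(2\ip z{\E X}-|z|^2)$. So the expression
\[
 \frac\beta nH(X)+\E\bigl[2\alpha\ip zX-g(X)\bigr]-\alpha|z|^2,
\]
as a function of both $X$ and $z$, is maximal at the given $X$ and $z=m$. Let $\mathcal Z(z)$ be the sum over $P$ of the weights~\eqref{eq:gibbs} with $z$ in place of $m$. For given $z$, the maximum over $X$ equals $\frac\beta n\log\mathcal Z(z)-\alpha|z|^2$, and it is attained only at the law proportional to these weights. This proves the first claim. It also gives
\[
 \log\E e^{2\alpha n\ip zX/\beta}=\log\frac{\mathcal Z(m+z)}{\mathcal Z(m)}\le\frac{\alpha n}\beta\bigl(2\ip mz+|z|^2\bigr).
\]
The substitution $u=2\alpha nz/\beta$ proves the second claim.
\end{proof}

Now let $P,P'\subset\B$ be two weighted finite sets and $t\in\R$. For independent $X\in P$ and $Y\in P'$, define
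\begin{equation}\label{eq:Psi}
 \Psi(X,Y):=\frac\beta n\bigl(H(X)+H(Y)\bigr)+\alpha\bigl(|\E X|^2+|\E Y|^2\bigr)-\E|\ip XY-t| .
\end{equation}
A maximizing pair exists by compactness. Lemma~\ref{lem:gibbs} applies to its first member with $g(x)=\E|\ip xY-t|$, and symmetrically to the second.

\begin{lemma}[Second variation]\label{lem:second}
Let $(X,Y)$ maximize $\Psi$. If $f:P\to\R^n$ and $g:P'\to\R^n$ satisfy $\E f(X)=\E g(Y)=0$, then
\[
 \Bigl|\E\bigl[\,|\ip XY-t|\,\ip{f(X)}{g(Y)}\bigr]\Bigr|\le\frac\beta{2n}\bigl(\E|f(X)|^2+\E|g(Y)|^2\bigr).
\]
\end{lemma}

\begin{proof}
By summing over coordinates, it is enough to treat scalar $f$ and $g$. Multiply the two laws by $1+\varepsilon f$ and $1\pm\varepsilon g$. At $\varepsilon=0$, the three terms of $\Psi$ have second derivatives $-\frac\beta n(\E f^2+\E g^2)$, a nonnegative number, and $\mp2\E[|\ip XY-t|f(X)g(Y)]$. Their sum is nonpositive for both signs.
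\end{proof}

\section{Inner products on the coarse scale}

In this section we locate an inner product with precision $o(1)$. The radius $\sigma$ below is fixed, so the conclusion is much finer than the resolution of the hypothesis.

\begin{proposition}\label{prop:coarse}
Fix $t\in(-1,1)$ and $V\in(\vartheta(t),1]$. For every sufficiently small fixed $\sigma>0$ there is a sequence $\eta_n\to0$ with the following property. If $M$ is a finite subset of $\{x\in\R^n:1-2\sigma\le|x|\le1\}$ and
\[
 \vol(M+\sigma\B)\ge V^{n/2}v_n,
\]
then $|\ip xy-t|\le\eta_n$ for some $x,y\in M$.
\end{proposition}

\begin{proof}
Put $q:=\max\{0,(3t-1)/2\}$ and $c:=(1-q)(V-\vartheta(t))\in(0,1)$. Then
\begin{equation}\label{eq:q}
 (1-q)V=c+\frac{1-t}2\ge c+t-q .
\end{equation}
Let $\sqrt\sigma\le c/20$. Suppose that, for a fixed $\eta>0$ and infinitely many $n$, a set $M$ as in the statement has $|\ip xy-t|\ge\eta$ for all $x,y\in M$.

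Partition $M+\sigma\B$ into the Voronoi cells $D_x\subset B(x,\sigma)$, $x\in M$, and take the weights $p(x):=(n/(2\pi e))^{n/2}\vol D_x$. For a random point $X$ of $M$, let $\widetilde X$ be uniform in $D_X$ given $X$, and let $\Sigma_X$ be the covariance matrix of $\widetilde X$. The differential entropy of $\widetilde X$ is $H(X)+\frac n2\log(2\pi e/n)$. Gaussian laws maximize entropy for a given covariance, so
\begin{equation}\label{eq:power}
 e^{2H(X)/n}\le n(\det\Sigma_X)^{1/n}\le\tr\Sigma_X\le1-|\E X|^2+3\sigma .
\end{equation}
For independent $X,Y\in M$, put $W:=e^{(H(X)+H(Y))/n}\le2$ and
\[
 \Phi(X,Y):=(1-\sqrt\sigma)W+\sigma\bigl(|\E X|^2+|\E Y|^2\bigr)-\E|\ip XY-t| .
\]
We obtain incompatible bounds for $W$ at a maximum of $\Phi$.

\emph{The lower bound.} By averaging, there is a unit vector $u$ such that the points $z$ with $\ip zu\ge\sqrt q\,|z|$ form a fraction at least $e^{o(n)}(1-q)^{n/2}$ of $M+\sigma\B$. Since $|z|\ge1-3\sigma$, they belong to cells of
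\[
 M':=\{x\in M:\ip xu\ge\sqrt q-4\sigma\}.
\]
Thus $p(M')^{2/n}\ge(1-q)V-o(1)$. Let $X$ maximize $\frac1nH(X)+\sigma|\E X|^2$ among the random points of $M'$. Let $m$ be its mean and $Y$ an independent copy. Then $H(X)\ge\log p(M')-\sigma n$. Together with the definition of $M'$ and~\eqref{eq:power}, this gives
\[
 W\ge(1-q)V-2\sigma-o(1),\qquad q-8\sigma\le|m|^2\le1-W+3\sigma .
\]
By~\eqref{eq:q},
\[
 W-(t-|m|^2)\ge c-10\sigma-o(1),\qquad W-(|m|^2-t)\ge2c-7\sigma-o(1).
\]
Lemma~\ref{lem:gibbs} and~\eqref{eq:conc} show that $\E|\ip XY-t|\le\bigl||m|^2-t\bigr|+o(1)$. Hence $\max\Phi\ge c-10\sigma-2\sqrt\sigma-o(1)$.

From now on, let $(X,Y)$ maximize $\Phi$, and let $m,m'$ be the means. Since $W\ge\Phi-2\sigma$, we have
\begin{equation}\label{eq:Wlower}
 W\ge c-14\sqrt\sigma-o(1)\ge6\sqrt\sigma-o(1).
\end{equation}

\emph{The upper bound.} The exponential function lies above its tangents. Therefore $(X,Y)$ also maximizes~\eqref{eq:Psi} with $\alpha=\sigma$ and with $\beta$ equal to the number $(1-\sqrt\sigma)W$. In particular, $X$ and $Y$ are $(1/\sigma)$-subgaussian. By~\eqref{eq:conc} and the assumption on $M$, we have $|\ip m{m'}-t|\ge\eta/2$ for large $n$. So $\ip XY-t$ has constant sign outside an event of exponentially small probability.

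The vectors
\[
 f:=\Sigma_X^{-1/2}(\widetilde X-\E\widetilde X),\qquad g:=O\Sigma_Y^{-1/2}(\widetilde Y-\E\widetilde Y)
\]
are independent and have mean zero and identity covariance, for any orthogonal matrix $O$. Put $R:=\ip fg$, so that $\E R=0$ and $\E R^2=n$. Choose $O$ so that $\E[\ip{\widetilde X}{\widetilde Y}R]=\tr(O\Sigma_Y^{1/2}\Sigma_X^{1/2})$ is the sum of the singular values of $\Sigma_Y^{1/2}\Sigma_X^{1/2}$. By~\eqref{eq:power},
\[
 \E\bigl[\ip{\widetilde X}{\widetilde Y}R\bigr]\ge n(\det\Sigma_X\det\Sigma_Y)^{1/(2n)}\ge W .
\]
If $A$ and $A'$ are vector functions of $\widetilde X$ and $\widetilde Y$, respectively, then Bessel's inequality gives
\[
 \bigl|\E[\ip A{A'}R]\bigr|=\Bigl|\sum_{i,j}\E[A_if_j]\,\E[A'_ig_j]\Bigr|\le\bigl(\E|A|^2\,\E|A'|^2\bigr)^{1/2}.
\]
We apply this to $\ip{\widetilde X-X}{\widetilde Y}$ and $\ip X{\widetilde Y-Y}$ and obtain $\E[(\ip XY-t)R]\ge W-3\sigma$. The event on which $\ip XY-t$ has the exceptional sign contributes $o(1)$, by the Cauchy--Schwarz inequality. Lemma~\ref{lem:second}, applied to $\E[f\mid X]$ and $\E[g\mid Y]$, now gives
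\[
 W-3\sigma-o(1)\le\Bigl|\E\bigl[\,|\ip XY-t|\,R\bigr]\Bigr|\le\beta=(1-\sqrt\sigma)W .
\]
Thus $W\le3\sqrt\sigma+o(1)$, which contradicts~\eqref{eq:Wlower}.
\end{proof}

\section{The large sieve inequality and the characteristic function}

\subsection{The large sieve inequality}

For a random vector $X$ and $\omega>0$, put
\[
 Q_X(\omega):=\sup_{z\in\R^n}\E e^{-n\omega^2|X-z|^2/2}.
\]
The factor $(e\omega)^n$ in the next lemma is the source of the constant $2\pi e$ in the upper bound.

\begin{lemma}\label{lem:sieve}
Let $X,Y$ be independent random vectors with finitely many values. Let $f,g$ be complex functions of modulus at most $1$ that vanish outside $\B$. Then, for $\omega\ge1$,
\[
 \bigl|\E f(X)g(Y)e^{in\omega\ip XY}\bigr|^2\le(e\omega)^ne^{n/(3\omega^2)}Q_X(\omega)Q_Y(\omega).
\]
\end{lemma}

\begin{proof}
Let $\phi_\tau$ be the density of $\sqrt\tau\,G$, and take $\tau=1/(2n\omega^2)$. Then
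\[
 \int\phi_\tau(u-x)e^{in\omega\ip uy}\,du=e^{in\omega\ip xy}e^{-n|y|^2/4}.
\]
So the expectation in the statement equals $\int F_1F_2$, where
\[
 F_1(u):=\E f(X)\phi_\tau(u-X),\qquad F_2(u):=\E g(Y)e^{n|Y|^2/4}e^{in\omega\ip uY}.
\]
Expanding the square gives $\int|F_2|^2\phi_{1/n}\le e^{n/2}Q_Y(\omega)$.

For $F_1$, we use $\phi_\tau(u-x)\phi_\tau(u-x')=\phi_{2\tau}(x-x')\phi_{\tau/2}(u-\bar x)$, where $\bar x=(x+x')/2$. With $v:=1/(4\omega^2)$, this gives
\[
 \int\frac{\phi_\tau(u-x)\phi_\tau(u-x')}{\phi_{1/n}(u)}\,du
 =\omega^ne^{-n\omega^2|x-x'|^2/2}(1-v)^{-n/2}\exp\left(\frac{n|\bar x|^2}{2(1-v)}\right).
\]
For $x,x'\in\B$, the product of the last two factors is at most $e^{n/2}e^{nv/(1-v)}\le e^{n/2}e^{n/(3\omega^2)}$. Hence
\[
 \int|F_1|^2/\phi_{1/n}\le\omega^ne^{n/2}e^{n/(3\omega^2)}Q_X(\omega).
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Decay of the characteristic function}

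\begin{definition}
A sequence of finite sets $P\subset\B$ is \emph{well spread} if, with $N:=|P|^{1/n}$,
\begin{enumerate}[label=\textup{(WS\arabic*)},leftmargin=3.5em]
\item $N\to\infty$, and $P$ is $(c/N)$-separated for a constant $c>0$;
\item $\max_z|P\cap B(z,r)|\le e^{o(n)}r^n|P|$ for every fixed $r\in(0,1)$.
\end{enumerate}
\end{definition}

Both conditions are preserved by passing to a subset of relative size $e^{o(n)}$, by translations, and by dilations with ratio $1+o(1)$. For a second set $P'$ we write $N':=|P'|^{1/n}$.

\begin{proposition}\label{prop:decay}
Let $P,P'$ be well spread. Let $X\in P$ and $Y\in P'$ be independent and $2$-subgaussian, with point probabilities at most $e^{o(n)}/|P|$ and $e^{o(n)}/|P'|$. For every fixed $\varepsilon\in(0,1)$ there is a constant $c_1>0$ such that, for large $n$,
\[
 \bigl|\E e^{in\omega\ip XY}\bigr|\le e^{-c_1n\min\{\omega^2,1\}}\qquad\text{whenever}\quad|\omega|\le(1-\varepsilon)\frac{NN'}e .
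\]
\end{proposition}

\begin{proof}
We may assume that $\omega>0$. Denote the left-hand side by $\chi(\omega)$, and let $c$ be a constant for which both sets satisfy (WS1).

Let $\varrho$ be a random radius, independent of $X$, with $\Pr(\varrho\ge r)=e^{-n\omega^2r^2/2}$. For $n\ge2$ we have $\E\varrho^n=(2/(n\omega^2))^{n/2}\,\Gamma(n/2+1)\le\omega^{-n}$. Also,
\[
 Q_X(\omega)=\sup_z\Pr(|X-z|\le\varrho)\le e^{o(n)}N^{-n}\,\E(1+2N\varrho/c)^n .
\]
Minkowski's inequality gives, uniformly in $\omega$,
\begin{equation}\label{eq:Q}
 Q_X(\omega)^{1/n}\le(1+o(1))\left(\frac1N+\frac2{c\omega}\right),
\end{equation}
and likewise for $Y$.

For $\omega\ge1$, Lemma~\ref{lem:sieve} and~\eqref{eq:Q} yield
\[
 \chi(\omega)^{2/n}\le(1+o(1))\,e^{1/(3\omega^2)}\left(\frac{e\omega}{NN'}+\frac{2e}c\Bigl(\frac1N+\frac1{N'}\Bigr)+\frac{4e}{c^2\omega}\right).
\]
If $\omega_0$ is a sufficiently large constant, then for large $n$ this is at most $1-\varepsilon/2$ throughout the range $\omega_0\le\omega\le(1-\varepsilon)NN'/e$.

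It remains to treat $\omega\le\omega_0$. Put $k:=\lceil(\omega_0/\omega)^2\rceil$ and $\omega_1:=\omega\sqrt k\in[\omega_0,2\omega_0]$. With independent copies $Y_j$ of $Y$, let
\[
 T:=\frac1{4\sqrt k}\sum_{j=1}^k(Y_j-\E Y).
\]
The vector $4T$ is centered and $2$-subgaussian, so
\[
 \E e^{2n|T|^2}=\E e^{2\sqrt n\ip GT}\le\E e^{|G|^2/4}=2^{n/2}.
\]
Therefore $\Pr(|T|>1)\le e^{-n}$. Next, $(n\omega_1^2/(2\pi))^{n/2}Q_Y(\omega_1)$ is the maximum of the density of $Y+G/(\omega_1\sqrt n)$, where $G$ is independent of $Y$. Applying (Q4) to copies of this vector, we get
\[
 Q_T(4\omega_1)=Q_{4T}(\omega_1)\le e^{n/2}Q_Y(\omega_1).
\]
By Jensen's inequality, there is a function $f$ of modulus $1$ on $P$ such that
\[
 \chi(\omega)^k\le\E_X\bigl|\E_Ye^{in\omega\ip X{Y-\E Y}}\bigr|^k=\E f(X)e^{4in\omega_1\ip XT}.
\]
We discard the event $|T|>1$ and apply Lemma~\ref{lem:sieve} at $4\omega_1$. By~\eqref{eq:Q}, for large $n$,
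\[
 \chi(\omega)^k\le e^{-n}+(c_2/\omega_0)^{n/2},
\]
where $c_2$ depends only on $c$. Take $\omega_0\ge e^2c_2$. Then $\chi(\omega)^k\le2e^{-n}\le e^{-n/2}$. Since $k\le2(\omega_0/\omega)^2$, we conclude that $\chi(\omega)\le e^{-n\omega^2/(4\omega_0^2)}$.
\end{proof}

\section{Inner products on the fine scale}

In this section the weights are $p(x)=1/|P|$, so that $-H(X)$ is the relative entropy with respect to the uniform law.

\begin{lemma}\label{lem:gauss}
If $P$ is well spread and $X$ is a random point of $P$, then
\[
 |\E X|\le\mathcal W(X)\le\sqrt{-2H(X)/n}+o(1).
\]
\end{lemma}

\begin{proof}
The first inequality is clear. Fix $r\in(0,1)$. Let $X_0$ be uniform on $P$, and let $\xi$ be uniform in $r\B$ and independent of $X$ and $X_0$. By (WS2), the density of $X_0+\xi$ is at most $e^{o(n)}/v_n$. The data processing inequality gives $\mathrm D(X+\xi\,\|\,X_0+\xi)\le-H(X)$. So the differential entropy of $X+\xi$ is at least $H(X)+\log v_n-o(n)$. As $\E|X+\xi|^2\le1+r^2$, it follows that
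\[
 \mathrm D(X+\xi\,\|\,G/\sqrt n)\le-H(X)-\log v_n+\frac n2\log\frac{2\pi}n+\frac n2(1+r^2)+o(n)=-H(X)+\frac{nr^2}2+o(n).
\]
By (Q3) and the triangle inequality, $\mathcal W(X)\le\sqrt{-2H(X)/n}+2r+o(1)$. Finally, $r$ is arbitrary.
\end{proof}

\begin{theorem}\label{thm:fine}
Let $P,P'$ be well spread, and let $t\to0$. Suppose that $w\ge e^{o(n)}$ and
\begin{equation}\label{eq:threshold}
 w\ge(1+\gamma)\frac{2\pi e}{nNN'}
\end{equation}
for a fixed $\gamma>0$. Then, for large $n$, there are $x\in P$ and $y\in P'$ with $|\ip xy-t|<w/2$.
\end{theorem}

\begin{proof}
Since $NN'\to\infty$, we may replace $w$ by $\min\{w,1/n\}$. Let $(X,Y)$ maximize~\eqref{eq:Psi} with $\alpha=1/8$ and $\beta=1/2$, and let $m,m'$ be the means. By Lemma~\ref{lem:gibbs}, both vectors are $2$-subgaussian.

\emph{The laws are nearly uniform.} Let $X_0\in P$ and $Y_0\in P'$ be uniform and independent. Lemma~\ref{lem:gauss} gives $\E|\ip{X_0}{Y_0}|\le\mathcal W(X_0)+n^{-1/2}\to0$, so $\Psi(X,Y)\ge-o(1)$. The same lemma gives $H(X)/n\le-|m|^2/2+o(1)$, and likewise for $Y$. Hence
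\[
 \Psi(X,Y)\le-\tfrac18\bigl(|m|^2+|m'|^2\bigr)+o(1),
\]
and so $|m|,|m'|\to0$. Uniformly in $x\in\B$, we then have $\E|\ip xY-t|\le|t|+|m'|+\sqrt{2/n}\to0$. Formula~\eqref{eq:gibbs} shows that the point probabilities of $X$ are at most $e^{o(n)}/|P|$, and likewise for $Y$. Thus Proposition~\ref{prop:decay} applies, and $\mathcal W(X),\mathcal W(Y)\to0$ by Lemma~\ref{lem:gauss}.

\emph{The inner product is asymptotically normal.} Put
\[
 U:=\sqrt n(\ip XY-t),\qquad U_0:=\sqrt n\ip{X-m}{Y-m'},\qquad\delta:=\sqrt n(\ip m{m'}-t).
\]
The covariance matrices of $X$ and $Y$ are at most $2/n$ times the identity. Therefore
\[
 \E(U-U_0-\delta)^2\le2|m|^2+2|m'|^2\to0 .
\]
Couple $X$ optimally with $G$, independently of $Y$. Then
\[
 \E\bigl(U_0-\ip G{Y-m'}\bigr)^2\le2\,\E|X-m-G/\sqrt n|^2\to0 .
\]
We can write $\ip G{Y-m'}=|Y-m'|Z$, where $Z$ is standard normal and independent of $Y$. Moreover, $|Y-m'|\to1$ in $L^2$, because $\mathcal W(Y)\to0$. Consequently,
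\begin{equation}\label{eq:clt}
 U_0-Z\to0\quad\text{and}\quad U-Z-\delta\to0\quad\text{in }L^2 .
\end{equation}

\emph{The shift $\delta$ is bounded.} Lemma~\ref{lem:second} with $f(x)=x-m$ and $g(y)=y-m'$ gives $|\E[|U|U_0]|\le1/2$. Since $\E U_0=0$, we may replace $|U|$ here by $|U|-|\delta|$, which is bounded in $L^2$. By~\eqref{eq:clt} and Gaussian integration by parts,
\[
 \Pr(|Z|<|\delta|)=\bigl|\E[\,|Z+\delta|\,Z]\bigr|\le\tfrac12+o(1).
\]
Hence $|\delta|\le1$ for large $n$.

\emph{Fourier inversion.} Fix $\kappa\in(1,1+\gamma)$ and consider
\[
 J(u):=(1-4u^2)\left(\frac{\cos\pi\kappa u}{1-4\kappa^2u^2}\right)^2 .
\]
This is an integrable entire function of exponential type $2\pi\kappa$, and $J(u)\le0$ for real $|u|\ge1/2$. Its transform $\widehat J(\zeta)=\int J(u)e^{-i\zeta u}du$ is continuous and vanishes for $|\zeta|\ge2\pi\kappa$. Poisson summation over the points $(j+\frac12)/\kappa$, $j\in\Z$, gives $\widehat J(0)=\frac{\pi^2}{8\kappa}(1-\kappa^{-2})>0$. By inversion,
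\[
 \frac{2\pi}{w\sqrt n}\,\E J\left(\frac{\ip XY-t}w\right)=\int_\R\widehat J(w\sqrt n\,\zeta)\,\E e^{i\zeta U}\,d\zeta .
\]
On the support of the integrand, \eqref{eq:threshold} shows that $\omega=\zeta/\sqrt n$ satisfies
\[
 |\omega|\le\frac{2\pi\kappa}{nw}\le\frac\kappa{1+\gamma}\cdot\frac{NN'}e .
\]
By Proposition~\ref{prop:decay}, the range $|\zeta|>\sqrt n$ contributes $O(e^{-c_1n}/w)=o(1)$. On the remaining range the integrand is $O(e^{-c_1\zeta^2})$. Since $w\sqrt n\to0$, dominated convergence and~\eqref{eq:clt} show that the integral equals
\[
 \sqrt{2\pi}\,\widehat J(0)\,e^{-\delta^2/2}+o(1).
\]
This is positive for large $n$. Hence $|\ip XY-t|<w/2$ with positive probability.
\end{proof}

\section{The asymptotic bound for maximal \texorpdfstring{$(a,b)$}{(a,b)}-avoiding codes}

We now combine the two scales.

\begin{theorem}\label{thm:main}
In the small-angle regime,
\[
 \A(n,s;a,b)\le e^{o(n)}\max\left\{\left(\frac{2\pi e}{n(b-a)}\right)^{n/2},\ \vartheta(b_0)^{n/2}\A(n,s)\right\}.
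\]
\end{theorem}

\begin{proof}
Suppose that the bound fails. Then there are a fixed $\gamma>0$ and, for infinitely many $n$, an $(a,b)$-avoiding $s$-code $C$ with
\begin{equation}\label{eq:large}
 |C|^{2/n}\ge(1+\gamma)^3\max\left\{\frac{2\pi e}{nw},\ \vartheta(b_0)\A(n,s)^{2/n}\right\},
\end{equation}
where $w=b-a$. By~\eqref{eq:trivial}, we have $1/(2d)\le|C|^{1/n}\le3/d$ for large $n$. So~\eqref{eq:large} remains true for $w:=\min\{b-a,1/n\}$, and this $w$ is $e^{o(n)}$ by (R1). Put $t:=b-w/2$. We shall find $x,y\in C$ with $|\ip xy-t|<w/2$, which is impossible.

Let $V:=(1+\gamma)\vartheta(b_0)$. It is at most $1$ by~\eqref{eq:large}. Fix $\sigma<\min\{\gamma,1\}$ so small that Proposition~\ref{prop:coarse} applies to $b_0$ and $V$, and let $\eta_n$ be the resulting sequence. Choose $\rho\to0$ so slowly that
\begin{equation}\label{eq:rho}
 \eta_n+|t-b_0|+d+n^{-1/4}=o(\rho^2).
\end{equation}
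Put $\varepsilon:=(\log(1/\rho))^{-1/2}$. Then $\varepsilon\to0$ and $\rho^\varepsilon\to0$.

\emph{Balls with many points.} Let
\[
 E:=\left\{z\in\R^n:|C\cap B(z,\sigma)|\ge\frac{|C|}2\left(\frac\sigma{1+\sigma}\right)^n\right\}.
\]
The function $z\mapsto|C\cap B(z,\sigma)|$ is supported in $(1+\sigma)\B$ and has integral $|C|\sigma^nv_n$. At least half of this integral comes from $E$. Lemma~\ref{lem:local} and~\eqref{eq:large} give, for large $n$,
\begin{equation}\label{eq:E}
 \vol E\ge e^{o(n)}\frac{|C|}{\A(n,s)}\,v_n\ge V^{n/2}v_n .
\end{equation}

\emph{Well spread pieces.} Let $z\in E$. Among the sets $S=C\cap B(z,\sigma)\cap B(z_1,r)$ with $z_1\in\R^n$ and $\rho^2\le r\le\sigma$, choose one that maximizes $|S|\,r^{-(1-\varepsilon)n}$. Comparison with $z_1=z$ and $r=\sigma$ gives
\begin{equation}\label{eq:S}
 |S|^{1/n}\ge2^{-1/n}\,\frac{r\,|C|^{1/n}}{1+\sigma}\left(\frac\sigma r\right)^\varepsilon .
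\end{equation}
On the other hand, $|S|^{1/n}\le3r/d$. So $(\sigma/r)^\varepsilon$ is bounded by an absolute constant, and therefore $r\ge\rho$ for large $n$.

For every choice of $z=z_n\in E$, the sets $(S-z_1)/r$ are well spread. Indeed, they are $(d/r)$-separated, and $|S|^{1/n}\ge r/(5d)\to\infty$, which is (WS1). For fixed $r_1\in(0,1)$ we eventually have $r_1r\ge\rho^2$. By maximality, a ball of radius $r_1r$ then contains at most $r_1^{(1-\varepsilon)n}|S|$ points of $S$, which is (WS2).

\emph{Centers of the pieces.} For each set $S$ that occurs, take uniform weights and choose one random point $X_S\in S$ that maximizes $n^{-1/2}H(X)+|\E X|^2$. Let $m_S$ be its mean. By Lemma~\ref{lem:gibbs} with $\alpha=1$ and $\beta=\sqrt n$, the point probabilities of $X_S$ are at most $e^{4\sqrt n}/|S|$, and $X_S$ is $(\sqrt n/2)$-subgaussian. Chebyshev's inequality gives
\begin{equation}\label{eq:slab}
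 \bigl|\{x\in S:|\ip{x-m_S}u|\le n^{-1/4}\}\bigr|\ge\tfrac12e^{-4\sqrt n}|S|\qquad\text{for every }u\in\B .
\end{equation}

Let $M$ be the finite set of all $m_S$. If $S$ comes from $z$, then $m_S\in\B\cap B(z,\sigma)$ by convexity. Hence $1-2\sigma\le|m_S|\le1$ and $E\subset M+\sigma\B$. By~\eqref{eq:E} and Proposition~\ref{prop:coarse}, there are pieces $S,S'$, with radii $r,r'$, whose centers $m=m_S$ and $m'=m_{S'}$ satisfy
\[
 |\ip m{m'}-b_0|\le\eta_n .
\]
Lemma~\ref{lem:gauss}, applied to $(X_S-z_1)/r$, shows that $|m-z_1|=o(r)$. After multiplying $r$ and $r'$ by $1+o(1)$, we may therefore assume that $S\subset B(m,r)$ and $S'\subset B(m',r')$.

\emph{The forbidden inner product.} Apply~\eqref{eq:slab} with $u=m'$, and divide $[-n^{-1/4},n^{-1/4}]$ into $e^{o(n)}$ intervals of length at most $w/n$. We obtain a number $\tau$ with $|\tau|\le n^{-1/4}$ and a set $S_1\subset S$ of size $e^{o(n)}|S|$ on which $|\ip{x-m}{m'}-\tau|\le w/n$. Define $\tau'$ and $S_1'\subset S'$ symmetrically. For $x\in S_1$ and $y\in S_1'$, we have
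\begin{equation}\label{eq:split}
 \bigl|\ip xy-\ip{x-m}{y-m'}-\ip m{m'}-\tau-\tau'\bigr|\le2w/n .
\end{equation}
The sets $P:=(S_1-m)/r$ and $P':=(S_1'-m')/r'$ are well spread. Put
\[
 t^*:=\frac{t-\ip m{m'}-\tau-\tau'}{rr'},\qquad w^*:=\frac{(1-4/n)w}{rr'} .
\]
Then $t^*\to0$ by~\eqref{eq:rho}, and $w^*\ge e^{o(n)}$. By~\eqref{eq:S}, \eqref{eq:large}, and $\sigma<\gamma$, for large $n$,
\[
 NN'\ge(1-o(1))\frac{rr'|C|^{2/n}}{(1+\sigma)^2}\ge(1+\gamma)\frac{2\pi e}{nw^*} .
\]
Theorem~\ref{thm:fine} provides $x\in S_1$ and $y\in S_1'$ with $|\ip{x-m}{y-m'}-rr't^*|<(1-4/n)w/2$. By~\eqref{eq:split}, $|\ip xy-t|<w/2$. Thus $\ip xy\in(a,b)$, a contradiction.
\end{proof}

To compare the two terms, we recall the standard consequence of the bound $\A(n,1/2)\le2^{0.402n}$, which holds for large $n$ by~\cite{KL}. By averaging, some ball of radius $d$ contains a fraction at least $(d/(1+d))^n$ of a given $s$-code. Lifting this ball to a hemisphere in $\R^{n+1}$ and rescaling produces a $(1/2)$-code. Since $2^{0.804}<7/4$, under (R1) we have
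\begin{equation}\label{eq:KL}
 \A(n,s)^{2/n}\le\frac7{4d^2}\qquad\text{for large }n .
\end{equation}

\begin{corollary}[Sharpness]\label{cor:sharp}
In the small-angle regime, let $\lambda\ge1$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item If $b_0\le1/3$, then~\eqref{eq:main} holds.
\item If $b_0\ge-1/7$ and $\lambda\le4/(7\vartheta(b_0))$, then~\eqref{eq:explicit} holds.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), the upper bound is Theorem~\ref{thm:main}. For those $n$ for which the second term of~\eqref{eq:main} is the larger one, the lower bound is Proposition~\ref{prop:lower}(i). Along the remaining $n$ we have $\Lambda\to\infty$ by~\eqref{eq:trivial}, and Proposition~\ref{prop:lower}(ii) applies.

In (b), inequality~\eqref{eq:KL} gives $\Lambda=1/(\lambda d^2)\ge\vartheta(b_0)\A(n,s)^{2/n}$. The claim follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}(ii).
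\end{proof}

\begin{remark}
Theorem~\ref{thm:main} has a consequence for fixed angles. For every $\varepsilon>0$ there is $s_0<1$ with the following property. For each fixed $s\in(s_0,1)$ and all sufficiently large $n$,
\[
 \A(n,s;a,b)\le e^{\varepsilon n}\max\{\Lambda^{n/2},\vartheta(b)^{n/2}\A(n,s)\}\qquad\text{whenever }|b|\le1-\varepsilon .
\]
Otherwise we could choose counterexamples with $s_j\to1$, with convergent $b_j$, and with $n_j$ growing so fast that (R1) holds.
\end{remark}

\begin{remark}
We do not obtain an exact exponent for any fixed $s$. Two ranges of the small-angle regime also remain open. The first is fixed $\lambda\in(0,1)$, where the lattices in (Q1) are not known to be sufficiently separated. The second is $b_0>1/3$ with $\lambda>12/7$, where $\vartheta(b_0)$ is larger than the factor given by a cap.
\end{remark}

\section{Two examples, spherical and Euclidean}

\subsection{Codes with \texorpdfstring{$s=1-1/n$}{s=1-1/n}}

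Take $s=1-1/n$ and $b-a=c/n^2$ with fixed $c$. Then $\lambda=c/(4\pi e)$, where $4\pi e=34.15\ldots$. For $b=1/2$, Corollary~\ref{cor:sharp}(b) gives
\[
 \A\left(n,1-\frac1n;\frac12-\frac c{n^2},\frac12\right)=\left(\frac{2\pi en}c\right)^{n/2}e^{o(n)},\qquad35\le c\le58 .
\]
For $b=0$, both constructions occur. By Corollary~\ref{cor:sharp} and~\eqref{eq:trivial},
\[
 \A\left(n,1-\frac1n;-\frac c{n^2},0\right)=
 \begin{cases}
 (2\pi en/c)^{n/2}e^{o(n)},&35\le c\le39,\\[2pt]
 2^{-n/2}\A(n,1-1/n)\,e^{o(n)},&c\ge69 .
 \end{cases}
\]
Thus forbidding $(-69/n^2,0)$ costs as much, up to a factor $e^{o(n)}$, as forbidding all of $(-1,0)$.

\subsection{Sphere packings with one forbidden interval}

The following is a high-dimensional counterpart of the theorem of Gon\c calves and Vedana~\cite{GV}. Here the forbidden interval lies far from the minimal distance.

\begin{corollary}\label{cor:packing}
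Fix $\lambda\in[1,12/7]$, and let $D\to\infty$ with $\log D=o(n)$. Consider packings of balls of diameter $1$ in $\R^n$ in which no squared distance between centers lies in
\[
 \left(D,\ D+\frac{4\pi e\lambda}n\right).
\]
The supremum of their upper densities is $(4\lambda)^{-n/2}e^{o(n)}$. Up to a factor $e^{o(n)}$, it is attained by a dilate of the even sublattice of a unimodular lattice.
\end{corollary}

\begin{proof}
Put $w:=4\pi e\lambda/n$ and $\ell:=D/\lfloor D/w\rfloor$, so that $w\le\ell=(1+o(1))w$. Let $L\subset\R^n$ be the lattice from (Q1). Its vectors of even squared length form a sublattice $L_0$ of index at most $2$. The nonzero squared distances in $\sqrt{\ell/2}\,L_0$ belong to $\ell\Z$, so they avoid $(D,D+w)$. They are at least $\ell n/(4\pi e)\ge1$. The density of this packing is at least $\frac12v_n2^{-n}(\ell/2)^{-n/2}=(4\lambda)^{-n/2}e^{o(n)}$.

Conversely, consider an admissible packing of upper density $\Delta$. The shell $D-n^{-2}\le|x|^2\le D$ has volume $e^{o(n)}v_nD^{n/2}$. After a translation, it contains at least $e^{o(n)}\Delta(4D)^{n/2}$ centers. Radial projection onto the outer sphere changes their squared distances by at most $8n^{-2}$. Dividing by $\sqrt D$, we obtain an $(a,b)$-avoiding $s$-code with
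\[
 d^2=\frac{1-8n^{-2}}D,\qquad b=\frac12-\frac4{n^2D},\qquad b-a=\frac{w-16n^{-2}}{2D}.
\]
These parameters are in the small-angle regime with $b_0=1/2$. We have $\Lambda=(1+o(1))D/\lambda$, while $\vartheta(1/2)\A(n,s)^{2/n}\le(1+o(1))7D/12$ by~\eqref{eq:KL}. Since $\lambda\le12/7$, Theorem~\ref{thm:main} gives $\Delta(4D)^{n/2}\le e^{o(n)}(D/\lambda)^{n/2}$, as required.
\end{proof}

\end{document}
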